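# Admissibility without the Markov Property: Optimistic Q-Learning in Noisy Ergodic POMDPs with Discount Factor near One

Claude

*Autonomous unpublished manuscript*

**Abstract.** When observations hide part of the state, Q-learning with a vanishing learning rate can settle on a poor policy. We show that greedy Q-learning with optimistic initial values and any fixed learning rate $\alpha\in(0,1)$ instead performs a global search over policies. We assume that rewards carry some continuous noise and that every observation recurs whatever the learner does. If the discount factor $\gamma$ is close enough to one, the learner's average reward over a run of suitable length nearly matches that of the best deterministic memoryless policy. Steps that repeat the previous observation have weight $1-\alpha$ in these averages. In finite ergodic problems, the greedy policy is exactly optimal in this class at most steps, over runs up to exponentially long in $1/(1-\gamma)$. The learning time we need is exponential in the problem parameters, and no learner can avoid an exponential dependence.

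## 1 Introduction

An indirect reinforcement learner fits a Markov decision process (MDP) to its experience and plans in it. If its observations merge distinct states, the fitted model may rank policies wrongly however much data is collected. One-step direct learners are generally thought to share this defect, since Q-learning with a decaying learning rate solves the same wrong model (Singh, Jaakkola and Jordan, 1994).

Lim and DeJong (2005) advocate a different recipe: optimistic initial values, greedy actions and a constant learning rate. They argue that it is *admissible*, meaning that Q-values are unlikely to fall far below their optimal values. They also suggest that it works by searching the space of policies. Their analysis needs the Markov property, and a learning rate that vanishes as $\gamma\to1$.

We show that their suggestion holds in a setting with neither condition. Consider Task 1 of Section 4, which has three states and two observations. Indirect learning chooses the wrong action there. So does optimistic greedy Q-learning, if $\gamma$ is fixed and $\alpha$ is small. With $\alpha=1/2$ and $\gamma$ near one, the same learner chooses the right action almost all the time.

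This is an instance of a general fact about partially observable MDPs (POMDPs). Suppose that rewards are noisy and that all observations recur under every behavior. Write $H=1/(1-\gamma)$, and fix any $\alpha\in(0,1)$.

- For any $K$ and all sufficiently large $H$, the learner is, with high probability, admissible for $KH$ steps relative to the best deterministic memoryless policy. For large $K$ it therefore earns nearly that policy's reward rate. The hidden state space is arbitrary, and there is no error term for the information that observations discard (Theorem 1).
- Suppose also that the hidden state space is finite and that each policy has one recurrent class. Then admissibility lasts exponentially long in $H$. Over that period, after $O(H)$ steps, the greedy policy is exactly optimal in the class at most steps (Theorem 2).

Rates here are ordinary average rewards if consecutive observations always differ. Otherwise repeated observations are given weight $1-\alpha$. The required $H$ is exponentially large, so the results describe what the standard algorithm does and are not efficiency claims.

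The idea is to read $Q/H$ as an aspiration level. A conservation law shows that the table rises when the greedy policy earns more than this level and sinks when it earns less. While the table sinks, noise gives every policy a chance, independent of $H$, of becoming greedy by a wide margin. A policy that beats the aspiration can then keep its place. Lowering the aspiration by $\epsilon$ takes order $\epsilon H$ steps, so it is unlikely to fall far below the best rate.

## 2 Previous Work

For MDPs, Even-Dar and Mansour (2001) analyze greedy Q-learning with very large initial values and decaying rates. Polynomial bounds are known with delayed updates (Strehl et al., 2006) and with exploration bonuses (Jin et al., 2018). For the unmodified update, Singh et al. (2026) bound the regret under randomized exploration. Peng (2026) gives sharp bounds under a fixed behavior policy, with a constant rate that shrinks polynomially in $H$. All of these rely on the Bellman equation for the observed states.

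Without that equation, finding the best deterministic memoryless policy is NP-hard (Littman, 1994). Pendrith and McGarity (1998) show that this policy need not even be an equilibrium of temporal-difference methods. Eligibility traces help in experiments (Loch and Singh, 1998), and a Monte Carlo method reaches local optima (Perkins, 2002). For MDPs with function approximation, Lu et al. (2018) obtain the best representable policy by changing the backup so that it tracks sets of policies.

Positive results for the ordinary backup ask that observations nearly determine optimal values. Majeed and Hutter (2018) assume this exactly. Kara and Yüksel (2023) derive it from filter stability. Dong et al. (2022) allow general environments and pay a term proportional to the distortion of the values. The best policy can of course be found by testing every policy in turn. We know of no earlier proof that unmodified one-step Q-learning finds it without a condition on distortion.

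Several of our tools have precedents. The potential in Lemma 1 extends the sum of Q-values used by Koenig and Simmons (1996) for deterministic domains with $\alpha=1$. Reading a discounted value as $H$ times a reward rate goes back to Blackwell (1962). Slowly adapting aspirations are known to select efficient outcomes in some repeated games (Karandikar et al., 1998; Stimpson et al., 2001), where they are built into the learning rule. The passage from drift to exponential tails in Lemma 2 follows Hajek (1982).

## 3 Admissibility of Q-Learning in POMDPs

The hidden state $s_t$ lies in an arbitrary measurable space. The learner sees $o_t=\phi(s_t)\in O$ and chooses $a_t\in A$. The law of $s_{t+1}$ depends only on $(s_t,a_t)$. The reward $r_t\in[0,1]$ is then drawn from a law that depends only on $(s_t,a_t,s_{t+1})$. Random observations are covered by including them in the state. Let $n=|O|\ge2$, $|A|\ge2$ and $m=n|A|<\infty$. We make two assumptions.

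**(A1) Noise.** Every reward law dominates $p$ times the uniform law on $[0,1]$, for some $p>0$.

**(A2) Recurrence.** From every state and under every rule for choosing actions, the first $D$ observations include all of $O$ with probability at least $1/2$.

A *policy* is a map $O\to A$. The learner starts from $Q_0\equiv H$. It follows the greedy policy $\pi_t$, breaking ties in a fixed order, and applies the standard update with rate $\alpha$. With $V_t(o)=\max_aQ_t(o,a)$, that update is

$$Q_{t+1}(o_t,a_t)=(1-\alpha)V_t(o_t)+\alpha V_t(o_{t+1})+\alpha e_t,\qquad e_t=r_t-V_t(o_{t+1})/H.\tag{1}$$

All entries stay in $[0,H]$, so $|e_t|\le1$. Put

$$\beta=\alpha(1-\alpha),\qquad w_t=1-\alpha\mathbf 1\{o_{t+1}=o_t\},$$

and fix a number $B\ge1$.

**Definition 1.** A policy $\pi$ *has rate at least* $g$ if there is a measurable function $b$ with values in $[0,B]$ such that, for every state $s$,

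$$E\big[w_0(r_0-g)+b(s_1)\mid s_0=s,\ a_0=\pi(\phi(s))\big]\ge b(s).$$

It has *ordinary* rate at least $g$ if this holds with $w_0$ replaced by $1$.

Suppose that there are finitely many states and that $\pi$ induces a single recurrent class. Let $g_\pi=E[w_0r_0]/E[w_0]$ under the stationary law. The Poisson equation for a finite chain then gives the condition with equality at $g=g_\pi$, for some $B$.

**Definition 2.** The learner is *$(g,\epsilon)$-admissible up to time $T$* if every entry of $Q_t$ is at least $(g-\epsilon)H$ for all $t\le T$.

Below, $C$ and $c$ are positive constants that may change from line to line. Both $C$ and $1/c$ are bounded by polynomials in $m,D,B,1/p,1/\beta$. Starting times may be stopping times. Conditioning on the past, written $\mathcal F_t$, includes the hidden states.

### 3.1 Two Properties of the Update

Each row of the table has one greedy entry. Step $t$ is a *switch* if $\pi_{t+1}\ne\pi_t$. We track the following quantities:

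- $M_t$, the smallest entry;
- $F_t$ and $G_t$, the maximum and the sum of the non-greedy entries;
- the span $\Delta_t=\max_oV_t(o)-\min_oV_t(o)$;
- the level $Z_t=\big(\sum_oV_t(o)-\alpha V_t(o_t)\big)/(n-\alpha)$, which is a weighted mean of $V_t$;
- the potential $\Phi_t=G_t+(n-\alpha)Z_t\in[0,mH]$.

**Lemma 1.**

(a) *$M,F,G$ never increase and change only at switches. $F$ falls by no more than $G$ does, and $M$ falls by at most $1$ per step.*

(b) *If $Z_t-F_t>\Delta_t+1$, step $t$ is not a switch. If $M_{t+1}<M_t$, all entries of $Q_{t+1}$ lie in $[M_{t+1},M_{t+1}+\Delta_t+1]$.*

(c) *$\Phi_{t+1}-\Phi_t\le\alpha w_te_t$, with equality unless step $t$ is a switch.*

*Proof.* Only a greedy entry is updated. At a switch, the largest non-greedy value in its row is replaced, among the non-greedy values, by a number that is no larger. By (1), the updated entry is at least $\min_oV_t(o)-1$. These facts give (a) and (b).

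For (c), note that $\Phi_t$ is the sum of all entries minus $\alpha V_t(o_t)$. Let $u=V_t(o_t)$ and $v=V_t(o_{t+1})$. If $o_{t+1}\ne o_t$, the change is

$$\alpha(v-u+e_t)-\alpha v+\alpha u=\alpha e_t.$$

Otherwise it is $\alpha e_t-\alpha(V_{t+1}(o_t)-u)$. Here $V_{t+1}(o_t)\ge u+\alpha e_t$, with equality unless there is a switch. ∎

Part (c) turns admissibility into reward. If $M_t\ge\rho H$ for $t_1\le t<t_2$, then

$$\sum_{t_1\le t<t_2}w_t(r_t-\rho)\ge-mH/\alpha.\tag{2}$$

The next lemma shows that the span is usually bounded independently of $H$. Call a window of $D$ steps *covering* if the learner acts at every observation in it.

**Lemma 2.** *There is an adapted process $N_t$ with $c\Delta_t\le N_t\le\sqrt m\,\Delta_t$ such that the following hold, under any non-anticipating rule for producing rewards in $[0,1]$.*

(a) *$N_{t+1}\le N_t+|e_t|$.*

(b) *Let $\bar e=\sum_{i=t}^{t+D-1}|e_i|$ and $\nu=\beta/(16D^2\sqrt m)$. If the window starting at $t$ is covering and $\bar e\le\Delta_t/2$, then $N_{t+D}\le N_t+\bar e-\nu\Delta_t$.*

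(c) *For all $k,x\ge0$,*

$$\Pr(\Delta_{t+k}\ge x\mid\mathcal F_t)\le\exp\big(C+(C\Delta_t-ck)_+-cx\big).$$

*Proof.* Let $N_t=\min_y\sqrt{\mathcal E_t(y)}$, where

$$\mathcal E_t(y)=\sum_{o,a}(Q_t(o,a)-y)_+^2+\sum_o(y-V_t(o))_+^2-\alpha(V_t(o_t)-y)^2.$$

A non-greedy entry $z$ contributes $(z-y)_+^2$. A greedy entry contributes $(z-y)^2$, with weight $1$ or $1-\alpha$. Hence $(1-\alpha)\Delta_t^2/2\le N_t^2\le m\Delta_t^2$, and $\sqrt{\mathcal E}$ is $1$-Lipschitz in each entry.

First perform the update without the term $\alpha e_t$. With $u,v$ as before, the new entry is $u'=(1-\alpha)u+\alpha v$. If $o_{t+1}=o_t$, nothing changes. Otherwise, since the new row maximum is at least $u'$, the change in $\mathcal E$ is at most

$$(u'-y)^2-(1-\alpha)(u-y)^2-\alpha(v-y)^2=-\beta(u-v)^2.$$

Now restore the omitted term and write $j_t=|u-v|$. We obtain

$$N_{t+1}\le\sqrt{N_t^2-\beta j_t^2}+|e_t|,$$

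which gives (a).

For (b), a row is unchanged until its first visit. So within the window the sequence $V_i(o_i)$ takes both values $\max V_t$ and $\min V_t$. Its increments are at most $j_i+|e_i|$ in size, so some $j_i\ge\Delta_t/(2D)$. At that step $N_i\le2\sqrt m\Delta_t$. The square root therefore removes at least $\beta j_i^2/(2N_i)\ge\nu\Delta_t$. (The case $\Delta_t=0$ follows from (a).)

For (c), $N$ rises by at most $D$ in any window. If $\Delta_t\ge4D/\nu$, then (b) and (A2) show that it falls by at least $3D$ with probability at least $1/2$. Otherwise $N_{t+D}\le C$. Since $(e^{1/4}+e^{-3/4})/2<0.9$,

$$E\big[e^{N_{t+D}/(4D)}\mid\mathcal F_t\big]\le0.9\,e^{N_t/(4D)}+e^C.$$

Iterate, use (a) for a final incomplete window, and apply Markov's inequality. ∎

Call step $t$ *$d$-rough* if $\Delta_t>d$. Summing (c) over $k$ gives

$$E\big[\text{number of $d$-rough steps in }[t,t+T)\mid\mathcal F_t\big]\le C\Delta_t+Te^{C-cd}.\tag{3}$$

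### 3.2 Capture by a Good Policy

Fix a policy $\pi$ with rate at least $g$, and let $0<\epsilon\le p/4$. By (A1), every reward law has mean in $[p/2,1-p/2]$. Hence $g\le1-p/2$. Every policy has rate at least $p/2$, so we may also assume $g\ge p/2$.

Let $T^*=\exp(c\epsilon^2H)$, where $c$ is small enough for the next lemma. That lemma says that once $\pi$ is greedy by a modest margin, it has a fair chance of remaining greedy for a very long time.

**Lemma 3.** *For $d\ge1$ there is $L(d)=C(d+\ln(1/\epsilon))>d+1$ such that the following holds whenever $H\ge CL(d)/\epsilon^2$. Suppose that at time $t$*

$$\pi_t=\pi,\qquad\Delta_t\le d,\qquad F_t\le(g-\epsilon/4)H,\qquad Z_t-F_t\ge L(d).$$

*Let $t+\theta$ be the next switch. Then, given $\mathcal F_t$,*

$$\Pr(\theta>T^*)\ge c\epsilon,\qquad\Pr(H\le\theta\le T^*)\le e^{-c\epsilon^2H}.$$

*Proof.* Shift time so that $t=0$. Put

$$X_i=w_i(r_i-g),\qquad\kappa=(1-\alpha)\epsilon/16,\qquad\lambda=\kappa/(2B^2),\qquad\bar\alpha=\alpha/(n-\alpha)\le1.$$

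While $\pi$ is followed, the terms $X_i+b(s_{i+1})-b(s_i)$ lie in $[-2B,2B]$ and have nonnegative conditional means. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give, for each $j$ and $x>0$,

$$\Pr\Big(\sum_{j\le i<k}(X_i+\kappa)<-B-x\ \text{ for some }j\le k\le\theta\Big)\le e^{-\lambda x}.\tag{4}$$

Call step $i$ *hot* if $V_i(o_{i+1})>(g-\epsilon/8)H$. By Lemma 1(c), a step $i<\theta$ that is not hot satisfies $Z_{i+1}-Z_i\ge\bar\alpha(X_i+2\kappa)$.

Take $k\le\theta$, so that $F_k=F_0$. If no earlier step is hot, then

$$Z_k-F_k\ge L(d)+\bar\alpha\kappa k+\bar\alpha\sum_{i<k}(X_i+\kappa).\tag{5}$$

If $j<k$ is the last hot step, then $Z_j\ge(g-\epsilon/8)H-\Delta_j$, and so

$$Z_k-F_k\ge\epsilon H/8-\Delta_j-1+\bar\alpha\sum_{j<i<k}(X_i+\kappa).\tag{6}$$

Let $\mathcal A$ be the event that, up to time $\min(\theta,T^*)$, all spans are at most $\bar\alpha\kappa H/4$ and all sums of consecutive terms $X_i+\kappa$ are at least $-\kappa H/4$. Lemma 2(c), (4) and a union bound give $\Pr(\mathcal A^c)\le e^{-c\epsilon^2H}$, if the constant in $T^*$ is small enough.

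On $\mathcal A$, and for $k\le T^*$, the right side of (6) exceeds $\Delta_k+1$. So does the right side of (5) when $k\ge H$. Lemma 1(b) now gives the second claim.

By (4), with probability at least $1-e^{-\lambda}\ge\lambda/2$, the sum in (5) is at least $-B-1$ for all $k\le\theta$. By Lemma 2(c) and the choice of $L(d)$,

$$\sum_{k\ge0}\Pr\big(\Delta_k\ge L(d)-B-2+\bar\alpha\kappa k\big)\le\lambda/8.$$

So with probability at least $3\lambda/8$, the right side of (5) exceeds $\Delta_k+1$ for every $k\le\theta$. Intersecting with $\mathcal A$ gives $\Pr(\theta>T^*)\ge\lambda/4$. ∎

We next show that reward noise can produce this situation. The probability does not depend on $H$.

**Lemma 4.** *For $R\ge1$ there are $k_0\le C(R+\ln(1/\epsilon))$ and $q=\exp(-C(R+\ln(1/\epsilon)))$ such that the following holds whenever $H\ge1/q$. Suppose that all entries of $Q_t$ lie in $[\ell,\ell+R]$, where*

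$$(g-\epsilon)H\le\ell\le(g-\epsilon/2)H.$$

*Then, with conditional probability at least $q$, there is no switch in $[t+k_0,\,t+k_0+T^*]$.*

*Proof.* Let $t=0$, $\rho=\ell/H$ and $\eta=p/8$, so that $2\eta\le\rho\le1-4\eta$. We will choose $\zeta\le\eta/(6D)$ and $k_0=k_1+k_2$.

Consider a modified process in which each of the first $k_0$ rewards is uniform on an interval of length $\zeta$ that we select from the past. By (A1), the true law of these steps dominates $(p\zeta)^{k_0}$ times the modified law. The range of the table grows by at most $1$ at each end per step. As $H\ge(R+k_0)/\zeta$, we have $|V_i(o)/H-\rho|\le\zeta$ throughout.

*Teaching.* Call a step a *mistake* if $a_i\ne\pi(o_i)$. At mistakes select the interval $[0,\zeta]$, so that $e_i\le-\eta$. At other steps select $[\rho+\zeta,\rho+2\zeta]$, so that $0\le e_i\le3\zeta$. Continue for $W$ windows, with $k_1=WD$. Stop early if a window starts at a *ready* table, meaning that $\pi$ is greedy and the span is at most $\eta$.

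By induction in (1), the entries $Q_i(o,\pi(o))$ stay at least $\ell$. Hence $V_i\ge\ell$, and all entries stay at least $\ell-1$. The potential can therefore fall by at most $m(R+1)$. By Lemma 1(c), the number $J$ of mistakes satisfies

$$\beta\eta J\le m(R+1)+3\zeta k_1.$$

Suppose that we never stop early. A covering window without mistakes must start with $\pi$ greedy, because each row is unchanged until its first visit. Its initial span then exceeds $\eta\ge6D\zeta$, so Lemma 2(b) applies. The number $J'$ of such windows satisfies

$$\nu\eta J'\le N_0+\sum_{i<k_1}|e_i|\le\sqrt mR+J+3\zeta k_1.$$

The number of covering windows is thus at most $J+J'\le C_1(R+\zeta k_1)$, where $C_1$ does not depend on $\zeta$ or $k_1$.

Choose $\zeta=\min\{\eta/(6D),1/(8C_1D)\}$ and $W=\lceil8C_1R\rceil$. Then at least $3W/4$ windows fail to cover. By (A2) and Markov's inequality, this has probability at most $2/3$. So a ready table is reached with probability at least $1/3$.

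*Lifting.* From that moment until time $k_0$, select $[1-\zeta,1]$, so that $e_i>\eta$. Let $V^\circ$ denote the values at the ready table. As long as $V_i\ge V^\circ$,

$$V_i(o_{i+1})+e_i>\min V^\circ+\eta\ge V^\circ(o_i).$$

By induction, no greedy entry falls below its ready value, and there is no switch.

By Lemma 1(c), the level rises by at least $\beta\eta/n$ per step, starting from $Z-F\ge-\eta$. By Lemma 2(c), with probability at least $1/2$ the span at time $k_0$ is at most a constant $d_1=C$. Choose $k_2=\lceil n(L(d_1)+1)/(\beta\eta)\rceil$. Since $F\le\ell+R\le(g-\epsilon/4)H$, the hypotheses of Lemma 3 then hold at time $k_0$.

The probability we want is therefore at least $(p\zeta)^{k_0}\cdot\frac16\cdot c\epsilon\ge q$. ∎

Let $t_0$ be the first time that $M_t\le(g-\epsilon/2)H$. Let $\tau$ be the first time that $M_t<(g-\epsilon)H$, which is when admissibility fails.

**Lemma 5.** *Let $d\ge1$ and $H\ge\exp(C(d+\ln(1/\epsilon)))$. The probability that $\tau\le T^*$ while at most $\epsilon H/4$ steps of $[t_0,\tau)$ are $d$-rough is at most $e^{-\sqrt H}$.*

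*Proof.* Take $k_0$ and $q$ from Lemma 4 with $R=d+1$. Suppose that a step $t\in[t_0,\tau-1)$ lowers $M$, is not $d$-rough, and belongs to no earlier attempt. Then we start an *attempt* at time $t+1$. The attempt ends with the first switch at or after step $t+1+k_0$.

By Lemma 1(b), Lemma 4 applies at the start of each attempt. So each attempt, given the past, lasts beyond time $T^*$ with probability at least $q$.

Between $t_0$ and $\tau$, $M$ falls by more than $\epsilon H/2-1$. On the event in question, rough steps account for at most $\epsilon H/4$ of this fall. The last step accounts for at most $1$. Each attempt, together with the step that triggers it, accounts for at most $k_0+2$. There are thus at least

$$I=(\epsilon H/4-2)/(k_0+2)$$

attempts, and all but the last end before $\tau\le T^*$. This has probability at most $(1-q)^{I-1}\le e^{-\sqrt H}$. ∎

### 3.3 Main Results

**Theorem 1.** *Assume (A1) and (A2), and fix any $\alpha\in(0,1)$. Suppose that some policy has rate at least $g$. Let $0<\epsilon\le p/4$, $0<\delta<1$, $K\ge1$ and*

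$$\frac1{1-\gamma}=H\ge\Big(\frac K{\epsilon\delta}\Big)^{C},$$

*where $C$ is polynomial in $m,D,B,1/p,1/\beta$. Then, with probability at least $1-\delta$, the learner is $(g,\epsilon)$-admissible up to time $KH$, and for all $1\le T\le KH$,*

$$\frac{\sum_{t<T}w_tr_t}{\sum_{t<T}w_t}\ \ge\ g-\epsilon-\frac{mH}{\beta T}.$$

*Proof.* Take $d=C\ln(K/(\epsilon\delta))$. Since $\Delta_0=0$, (3) bounds the expected number of $d$-rough steps before time $KH$ by $\delta\epsilon H/8$. So with probability at least $1-\delta/2$ there are at most $\epsilon H/4$ of them.

The condition on $H$ ensures that Lemma 5 applies, that $KH\le T^*$, and that $e^{-\sqrt H}\le\delta/2$. Hence $\Pr(\tau\le KH)\le\delta$. The reward bound follows from (2) and $w_t\ge1-\alpha$. ∎

With $K=m/(\beta\epsilon)$ and $T=KH$, the bound is $g-2\epsilon$. If consecutive observations always differ, all weights equal one, and the theorem concerns ordinary average reward.

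In general the weights cost at most a factor $(1-\alpha)^2$. A policy with ordinary rate at least $g\ge0$ has rate at least $(1-\alpha)g$, and the learner's ordinary average is at least $1-\alpha$ times its weighted average.

When every policy has a definite rate, we can extend the guarantee in time and identify the greedy policy itself.

**Theorem 2.** *Assume (A1) and (A2), and fix any $\alpha\in(0,1)$. Suppose that there are finitely many states and that every policy induces a single recurrent class. Let $g^*=\max_\pi g_\pi$. For every $\delta\in(0,1)$ there are $H_1,K_1,c_1>0$, depending on the POMDP, $\alpha$ and $\delta$, such that for all $H\ge H_1$:*

(a) *With probability at least $1-\delta$, the learner is $(g^*,\delta)$-admissible up to time $e^{c_1H}$.*

(b) *For $K_1H\le T\le e^{c_1H}$, the expected fraction of steps $t<T$ with $g_{\pi_t}<g^*$ is at most $\delta$.*

*Proof.* It suffices to prove the claims with a fixed multiple of $\delta$. In this proof $O(\cdot)$ and $o(1)$ refer to $H\to\infty$.

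Choose $B$ so that every policy has a solution $b_\pi$ of its Poisson equation with values in $[0,B]$. Choose $\Gamma\in(0,1]$ so that every suboptimal policy has $g_\pi\le g^*-\Gamma$. We use the lemmas with $g=g^*$ and

$$\epsilon=\min\{p/4,\ \delta(1-\alpha)\Gamma/2\}.$$

Let $d$ be a constant to be chosen. Call a step that is not $d$-rough *low* if $Z_t-F_t<L(d)$, and *high* otherwise. By Lemma 1(b), a high step is not a switch.

*Step 1: the expected number of low steps before $\tau$ is $O(H)$.* Starting from such a step, force the next $k_3$ rewards into $[0,p/16]$, as in Lemma 4. For large $H$ each $e_i$ is at most $-p/8$, so $\Phi$ falls by at least $\beta pk_3/8$. With probability at least $1/2$, the final span is at most a constant $d_2$ that does not depend on $k_3$.

Suppose that this happens and that $G$ falls by less than $1$. Then $F$ also falls by less than $1$. Since $Z\ge F-\Delta$ always holds, $\Phi$ falls by at most $1+n(L(d)+1+d_2)$. For a large constant $k_3$ this is a contradiction.

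So at each low step before $\tau$, $E[G_t-G_{t+k_3}\mid\mathcal F_t]$ is at least a positive constant. The claim follows because $\sum_t(G_t-G_{t+k_3})\le k_3mH$.

*Step 2: most steps before $\tau$ are high and optimal.* Take stopping times $t_1\le t_2\le\min(\tau,t_1+T)$. Let $n_{\rm sub}$, $n_{\rm rough}$ and $n_{\rm low}$ count the suboptimal, rough and low steps in $[t_1,t_2)$. Expectations are conditional on $\mathcal F_{t_1}$.

The Poisson equations telescope between switches, so

$$E\sum_tw_t(r_t-g_{\pi_t})\le B\,(1+En_{\rm rough}+En_{\rm low}).$$

Combining this with (2) at $\rho=g^*-\epsilon$ gives

$$\tfrac12(1-\alpha)\Gamma\,En_{\rm sub}-\epsilon T\ \le\ E\sum_tw_t(g^*-\epsilon-g_{\pi_t})\ \le\ \frac{mH}\alpha+B\,(1+En_{\rm rough}+En_{\rm low}).$$

Now choose $d$ large. By (3), the bound $\Delta_{t_1}\le H$ and Step 1,

$$E\,(n_{\rm sub}+n_{\rm rough}+n_{\rm low})\le2\delta T+O(H),\tag{7}$$

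uniformly in $T$.

*Step 3: admissibility.* Let $\xi<\epsilon/8$ be a small constant. Choose $c_1$ so that $T_1=e^{c_1H}\le T^*$ and, by Lemma 2(c), all spans up to time $T_1$ are at most $\xi H$ with probability $1-o(1)$.

Condition on a history up to $t_0\le T_1$ in which the spans obey this bound. By Lemma 1, $F_t\le(g^*-\epsilon/4)H$ for all $t\ge t_0$. Lemma 3 therefore applies at every high optimal step from $t_0$ on.

Start a *trial* at the first such step. The trial fails if $\theta<H$, and the next high optimal step then starts another. Otherwise it passes, after $\lceil H\rceil$ steps. Let $\tau'$ be the time at which a trial first passes.

By Lemma 3, the expected number of trials is $O(1)$. Hence the expected number of high optimal steps in $[t_0,\tau')$ is $O(H)$. Also by Lemma 3, except with probability $o(1)$, a trial that passes has no switch for $T^*$ steps. In that case $\tau'\le\tau$ implies $\tau>T^*$.

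Apply (7) with $t_1=t_0$, $T=\lceil KH\rceil$ and $t_2=\min(\tau,\tau',t_0+T)$. For a large constant $K$,

$$E(t_2-t_0)\le2\delta T+O(H)\le3\delta T.$$

So $\min(\tau,\tau')<t_0+T$ with probability at least $1-3\delta$.

It remains to exclude $\tau\le\min(T^*,t_0+T)$. By (3), for $\xi$ small and a large constant $d_3$, the expected number of $d_3$-rough steps in $[t_0,t_0+T)$ is at most $\delta\epsilon H/4$. Markov's inequality and Lemma 5 bound the remaining probability by $\delta+o(1)$. Altogether $\Pr(\tau\le T_1)\le4\delta+o(1)$, which proves (a).

For (b), apply (7) with $t_1=0$ and $t_2=\min(\tau,T)$, and add $T\Pr(\tau\le T_1)$. ∎

## 4 Examples

In both tasks below, each reward equals the stated payoff with probability $1/2$ and is uniform on $[0,1]$ otherwise. Consecutive observations differ, so all rates are ordinary rates.

**Task 1.** There are three states $x,y_a,y_b$, and the last two are both observed as $y$. At $x$, action $a$ pays $0$ and leads to $y_a$, while action $b$ pays $1/2$ and leads to $y_b$. From there both actions return to $x$, paying $1$ at $y_a$ and $0$ at $y_b$. Choosing $a$ at $x$ has rate $1/2$, and choosing $b$ has rate $3/8$.

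In a model fitted to the observations, both actions at $x$ lead to $y$. Their mean rewards are $1/4$ and $1/2$, so a planner using accurate estimates prefers $b$ for every $\gamma$. By Theorem 2, our learner mostly chooses $a$ when $\alpha$ is fixed and $\gamma$ is near one. Taking the limits in the other order reverses the outcome.

**Proposition 1.** *In Task 1, fix $\gamma$ and let $\alpha\to0$. Among the first $\lceil\alpha^{-2}\rceil$ visits to $x$, the fraction at which the learner chooses $a$ tends to $0$ in probability.*

*Proof.* At the $k$-th visit let $h_k=V(x)-\gamma V(y)$ and $Y_k=Q(x,b)-Q(x,a)$. Initially $h=1$ and $Y=0$, and $h$ moves by at most $2\alpha H$ between visits. The drift of $Y$ is $\alpha(h_k-1/4)$ when $a$ is chosen and $\alpha(1/2-h_k)$ when $b$ is chosen.

By Azuma's inequality and a union bound, the following holds with probability tending to one. Over every run of $i$ consecutive visits in the stated range, $Y$ falls short of its total drift by at most $\alpha(i/32+\alpha^{-1/2})$. Assume this event.

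Let $k^*$ be the first visit at which $a$ is chosen with $h_k<3/8$, and suppose that it lies in the range. Before $k^*$, the drift is at least $\alpha/8$ whenever $a$ is chosen, and in particular whenever $Y<0$. Hence $Y_k\ge-\alpha(H+\alpha^{-1/2})$ up to $k^*$.

During the $j=\lfloor1/(32\alpha H)\rfloor$ visits before $k^*$ we have $h_k<7/16$. The drift there is at least $\alpha/16$ under either action. Therefore

$$Y_{k^*}\ge\alpha\big(j/32-H-2\alpha^{-1/2}\big)>0$$

for small $\alpha$. This contradicts the choice of $a$ at $k^*$.

Finally, each choice of $a$ before $k^*$ lowers $Q(x,a)$ by at least $\alpha/8$ in expectation. The expected number of such choices is at most $8H/\alpha=o(\alpha^{-2})$. ∎

A very small learning rate, which protects admissibility in an MDP, thus suppresses the fluctuations that find the best policy here.

**Task 2.** The observations $1,\dots,n$ occur in a cycle. One policy is secret. Each step of a lap pays $1$ if the whole previous lap agreed with the secret policy, and $0$ otherwise. The secret policy has rate $3/4$ and all others have rate $1/4$. We may take $p=1/2$, $D=n$ and $B=2n$.

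Draw the secret uniformly. Until a lap matches it, the feedback has the same law as in a task that never pays. So any learner finds a match within $T$ steps with probability at most $T/(n|A|^n)$. Its expected average reward is at most

$$\frac14+\frac{T}{2n|A|^n}.$$

The learning time in Theorem 1 must therefore be exponential in $n$, for this learner and for every other.

### 4.1 More General Problems

If (A1) or (A2) fails, the learner can enforce both by filtering its input in three ways:

1. With probability $1/2$, replace the reward by a uniform number.
2. With probability $\epsilon/(B+1)$, replace the observation by a uniform one.
3. Append the parity of $t$ to the observation.

**Corollary 1.** *Take any POMDP with finite $O$ and $A$ and rewards in $[0,1]$. Fix $\alpha\in(0,1)$ and $0<\epsilon\le1/8$. There are $K$ and $T_0$, depending only on $\alpha,\epsilon,B,|O|,|A|$, with the following property. If $T\ge T_0$, $H=T/K$, and some policy has ordinary rate at least $g$, then the filtered learner's expected average true reward over $T$ steps is at least $g-7\epsilon$.*

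*Proof.* The filtered problem satisfies (A1) with $p=1/2$. It satisfies (A2) with $D$ depending only on $n,B,\epsilon$, and all its weights equal one. Include in its state whether the current observation was replaced, and set

$$g'=\frac{g-\epsilon}2+\frac14,\qquad b'=\frac{b(s)+(B+1)\mathbf 1\{\text{not replaced}\}}2.$$

Use $g'$ and $b'$ in Definition 1. Its left side is at least $(b(s)+B+1)/2$ when the observation is intact, and at least $B/2$ when it is replaced. So the policy has rate at least $g'$, with $2B$ in place of $B$.

Apply Theorem 1 with $\delta=\epsilon$ and $K=2m/(\beta\epsilon)$. The expected average filtered reward is at least $g'-3\epsilon$. It also equals $1/4$ plus half the expected average true reward. ∎

The corollary extends to memory. Give the learner a register with $k$ values, which it reads as part of its observation and writes as part of its action. The memoryless policies of the enlarged problem are the deterministic controllers with $k$ internal states. The filtered learner thus competes with every such controller whose ordinary rate satisfies Definition 1.

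## 5 Conclusion

With noisy rewards, recurring observations and a discount factor near one, optimistic greedy Q-learning is admissible at any constant learning rate in $(0,1)$, without the Markov property. In this regime it carries out the search over policies that Lim and DeJong suggested. It can succeed where planning in a fitted model fails, and where the same learner fails with a very small rate.

The guarantees cover long finite runs and do not assert almost sure convergence. They compare the learner with deterministic policies, which randomized ones can outperform in a POMDP. We do not know whether the learning time can be reduced to $|A|^n$ times a polynomial, which would match Task 2, or whether (A2) can be dropped for finite POMDPs without filtering.
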